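# Exact and Load-Independent Regret for Routing to Parallel Servers With Unknown Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dispatcher routes randomly arriving jobs to $M$ parallel queues. Each completed job earns an unknown, server-dependent utility that is observed with noise, and the arrival and service rates are also unknown. Fu and Modiano gave a policy with $O(\log^3 T)$ regret over a horizon $T$, provided that the arrival rate is separated from certain critical values. They conjectured that the queues force the regret to grow faster than $\log T$. We disprove the conjecture and remove the separation assumption. Under their assumptions, our policy has regret at most $(1+o(1))\sum_{m>L+1}2\ln T/(v_{L+1}-v_m)$, where $v_1>\dots>v_M$ are the utilities and $L+1$ is the number of top servers needed to carry the load. We prove that this constant is optimal for Gaussian noise. For arbitrary rates, including critical load, the same policy has $O(\log T)$ regret with a constant that does not depend on the rates. This bound holds even against a router that knows all future arrivals and services.**

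***Index Terms*—Queueing analysis, multi-armed bandits, routing, regret.**

## I. Introduction

Consider a dispatcher that must commit each arriving job to one of several servers, where the job waits until it is served. The servers differ in the utility of their work, and the dispatcher learns these utilities only from completed jobs. It has to sample the poor servers and keep the good servers supplied, while leaving few jobs unfinished at the end of the horizon.

Fu and Modiano [1] formulated this problem as a multi-armed bandit with queues. Their main theorem gives $O(\log^3T)$ regret for the Upper-Confidence Priority-$K$ policy. It assumes that the arrival rate lies at distance $\delta>0$ from the total service rate of the best $k$ servers, for every $k$, and its constant grows as $\delta$ shrinks. For $\delta=0$ they state an $\tilde O(\sqrt T)$ bound, even when the utility ordering is known. They also conjecture that the regret must grow faster than $\log T$.

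To our knowledge, these remain the best bounds for the problem. Polylogarithmic regret is known in related queueing models [2], [3]. In particular, van Kempen et al. [3] obtain $O(\log^{2+\epsilon}T)$ regret and an $\Omega(\log T)$ lower bound for skill-based queues in which waiting jobs can be reassigned. Without queues, exact constants go back to Lai and Robbins [4] and, for multiple plays, to Anantharam et al. [5]. Wang et al. [6] treat arms with unknown deterministic capacities. Kumar and Kleinberg [7] obtain logarithmic regret for bandits with replenishable resources, again under separation assumptions.

Our main results are the following. The first two hold for a single policy that needs no information about the rates or the utility gaps.

1. Under the assumptions of [1], the regret is at most
$$\sum_{m>L+1}\frac{2\ln T}{v_{L+1}-v_m}+O\big((\ln T)^{4/5}\big).\tag{1}$$
We prove a matching lower bound on the leading term. Thus the queues add nothing to the classical bandit constant.
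2. For all rates, the regret against a clairvoyant router is $O(\log T)$, with a constant independent of the rates.
3. If the utility ordering is known and $\delta>0$, the regret is $O(1)$, compared with $O(\log T)$ in [1].

Several ingredients come from earlier work. Priority routing with a queue threshold is from [1], and logarithmic safety stocks are classical [8]. Thresholds of order $\log(T-t)$ are from [7]. Decomposing the regret over sets of top servers, and summing the resulting gaps, follows the analysis of polymatroid bandits [9]. Comparing with a hindsight optimum to avoid non-degeneracy assumptions, and charging each wrong decision separately, follows [10], [11]. Our confidence bonus is a variant of that in [12, Ch. 8], and the lower bound uses the change of measure of [4], [13].

What we add is a routing rule with two thresholds that works at every load, a pathwise analysis that tolerates arbitrary reordering among the top servers, and an exploration rule that does not build backlog.

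Section II gives the model, and Section III gives preliminary bounds. Section IV presents and analyzes the policies. Section V proves the lower bound, and Section VI concludes.

## II. Model and Problem Formulation

### A. System Model

We use the single-dispatcher model of [1], with slots $t=1,\dots,T$, where $T\ge3$. In slot $t$, $a(t)$ jobs arrive and $a_m(t)$ of them are routed to server $m$. Server $m$ is then offered $c_m(t)$ units of service. The variables $a(t)$ and $c_m(t)$ are independent, take values in $\{1,\dots,C\}$, and have unknown means $\lambda$ and $\mu_m$. Starting from $Q_m(0)=0$, the completions and queue lengths satisfy
$$d_m(t)=\min\{Q_m(t-1)+a_m(t),\,c_m(t)\},\qquad Q_m(t)=Q_m(t-1)+a_m(t)-d_m(t).$$
Server $m$ is *busy* in slot $t$ if $d_m(t)\ge1$, which happens exactly when its queue is nonempty after routing. It *starves* if $d_m(t)<c_m(t)$, which implies $Q_m(t)=0$.

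Each completion at server $m$ earns $v_m\ge0$ and reveals $v_m+\zeta$. The noise $\zeta$ is independent of everything else and satisfies $\mathbb E e^{\theta\zeta}\le e^{\theta^2/2}$ for all $\theta$. This is the form of sub-Gaussianity behind the Chernoff bounds in [1]. Our policies know $T$, $M$ and $C$. They observe arrivals, completions and noisy utilities, but not unused service.

### B. Problem Formulation

Let $A(t)$, $S_m(t)$ and $D_m(t)$ be the cumulative arrivals, offered service and completions. A set subscript denotes a sum over that set, $[k]=\{1,\dots,k\}$, and $A(s,t]=A(t)-A(s)$, with the same convention for other cumulative processes. The utility and regret of a policy $\pi$ are
$$U_T(\pi)=\sum_m v_m\mathbb E D_m(T),\qquad R_T(\pi)=\sup_{\pi^*}U_T(\pi^*)-U_T(\pi).$$
The supremum includes policies that know all parameters.

For the analysis, label the servers so that $v_1\ge\dots\ge v_M$, and set
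$$v_{M+1}=0,\qquad g_k=v_k-v_{k+1},\qquad \eta_J=\lambda-\mu_J,\qquad \eta_k=\eta_{[k]}.$$

*1) Assumptions on the Unknown Statistics:* An instance is *separated* if its utilities are distinct and $\eta_L>0>\eta_{L+1}$ for some $0\le L<M$. We then put $\delta=\min\{\eta_L,-\eta_{L+1},1\}$. This is the assumption of [1], and we impose it only where stated.

Throughout, $\Gamma$ denotes a constant that depends only on $M$ and $C$ and may change between occurrences. Constants in $O(\cdot)$ may depend on the instance.

### C. Suboptimality of Small Fixed Thresholds

At critical load, a small threshold diverts jobs that a good server will later need. A large backlog must therefore be allowed, and it must be cleared before time $T$. The following result is proved in Appendix A.

*Proposition 1:* There is a two-server instance with $\lambda=\mu_1$ on which Priority-$K$ of [1] has regret $\Omega(\sqrt T)$ whenever $K=o(\sqrt T)$. On this instance, every policy that does not depend on the horizon satisfies $R_T+R_{2T}=\Omega(\sqrt T)$.

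## III. Preliminary Results

We first give a benchmark that depends on the realized arrivals and services. Define
$$\bar D_k=\min_{0\le s\le T}\big\{A(s)+S_{[k]}(s,T]\big\},\qquad \ell_k=\bar D_k-D_{[k]}(T),$$
and $\bar U_T=\sum_k g_k\mathbb E\bar D_k$.

*Proposition 2:* Under any routing, including a clairvoyant one, $\ell_k\ge0$ for all $k$. Moreover,
$$R_T(\pi)\le\bar R_T(\pi):=\bar U_T-U_T(\pi)=\sum_{k=1}^M g_k\mathbb E\ell_k.\tag{2}$$

*Proof:* The servers in $[k]$ complete at most $A(s)$ jobs by time $s$ and at most $S_{[k]}(s,T]$ afterwards, so $\ell_k\ge0$. Summation by parts gives $\sum_m v_mD_m(T)=\sum_k g_kD_{[k]}(T)$. This proves the equality in (2) and shows that no policy earns more than $\bar U_T$. □

For a separated instance, let $\nu=\sum_{m\le L}v_m\mu_m+v_{L+1}\eta_L$.

*Proposition 3:* On a separated instance, $\bar U_T\le T\nu$, and every policy satisfies
$$\begin{aligned}T\nu-U_T(\pi)={}&\sum_{k\le L}g_k\,\mathbb E\big[S_{[k]}(T)-D_{[k]}(T)\big]+\sum_{m>L+1}(v_{L+1}-v_m)\,\mathbb ED_m(T)\\&+v_{L+1}\,\mathbb E\big[A(T)-D_{[M]}(T)\big].\end{aligned}\tag{3}$$
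All terms on the right are nonnegative.

*Proof:* Taking $s=0$ and $s=T$ gives $\mathbb E\bar D_k\le T\min\{\lambda,\mu_{[k]}\}$. Multiplying by $g_k$ and summing gives $\bar U_T\le T\nu$. The first sum in (3) equals $\sum_{m\le L}(v_m-v_{L+1})(T\mu_m-\mathbb ED_m(T))$, and (3) follows by collecting terms. □

We next control the fluctuations of the arrivals and services. Put
$$\kappa=24MC^2,\qquad \beta=9M^2C,\qquad \phi(n)=C+\lceil\kappa\ln(1+n)\rceil,\qquad h_t=\min\{t,T-t\}.$$
Fix $\alpha\in(0,1]$. This parameter appears only in the analysis, where it will equal $1$ or $\delta$. Let $H_0=H_0(M,C,\alpha)$ be a positive integer such that every $n\ge H_0$ satisfies
$$n^{1/3}\ge16M/\alpha,\qquad n^{2/3}\ge4\beta(\phi(n)+1),\qquad n\ge8M(\kappa+1)\phi(n).\tag{4}$$
Let $X_J=A-S_J$ and $\xi_J(t)=X_J(t)-\eta_Jt$. Let $\mathcal J$ consist of all sets $[k]$ and $[k]\setminus\{i\}$.

*Lemma 1:* There is a random integer $H\ge H_0$ with $\mathbb EH\le H_0+\Gamma$ such that, for all $H<n\le T$, $t\in\{n,T-n\}$, $0\le s\le T$ and $J\in\mathcal J$,
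$$|\xi_J(t)-\xi_J(s)|\le\frac{|t-s|}{16}+\frac\kappa2\ln(1+n),\tag{5}$$
$$|\xi_J(t)-\xi_J(s)|\le\frac{|t-s|+n}{8n^{1/3}}.\tag{6}$$

*Proof:* By Hoeffding's lemma, the independent increments of $\xi_J$ are sub-Gaussian with variance proxy $\sigma^2=MC^2/2$. By the maximal inequality for the exponential supermartingale, their partial sums ever exceed a line with slope $x>0$ and intercept $y>0$ with probability at most $e^{-2xy/\sigma^2}$.

Apply this to both values of $t$, both time directions and both signs. The probability that (5) or (6) fails for a given $n$ is at most
$$p_n=8|\mathcal J|\Big((1+n)^{-3}+e^{-n^{1/3}/(16MC^2)}\Big).$$
Let $H$ be the maximum of $H_0$ and all failing values of $n$. Then $\mathbb EH\le H_0+\sum_n np_n$. □

We call the set of slots $H<t<T-H$ the *window*. At most $3H$ slots lie outside it.

## IV. Routing Policies

We first describe a routing rule that accepts any ordering of the servers in each slot, and analyze it when the true ordering is supplied. We then supply a learned ordering.

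### A. The Case of Known Utility Ordering

The rule uses a buffer limit $B_t$ and a safety stock $K_t$:
$$B_t=C+\lceil(T-t)^{2/3}\rceil,\qquad K_t=\min\{B_t,\phi(h_t)\}.\tag{7}$$
Both are at least $C$. By (4), $K_t=\phi(h_t)$ whenever $h_t\ge H_0$.

A server is *saturated* in a slot if its queue after routing is at least $C$. In that case $d_m(t)=c_m(t)$. In slot $t$, let $\hat\lambda=A(t)/t$. Let $\hat\mu_m$ be the average of $d_m$ over earlier slots in which $m$ was saturated, or zero if there were none.

**Algorithm 1: The Two-Threshold Priority Policy**

In slot $t$, given an ordering of the servers:

1. Put server $m$ in the *core* if $\hat\lambda-\hat\mu_J>1/2$, where $J$ is the set of servers preceding $m$. The core is a prefix of the ordering.
2. Route the jobs one at a time, updating the queue lengths after each job.
   - (a) Send the job to the first core server whose queue is below $K_t$.
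   - (b) If there is none, send it to the first server whose queue is below $B_t$.
   - (c) If there is none, *write off* the job.

Rule (a) protects the top servers from starving. Rule (b) stores their temporary surplus, which at critical load they are likely to need later.

A written-off job is physically sent to any server and is ignored by the policy, which tracks the queues it would have without such jobs. By induction, the tracked queues never exceed the physical ones. The tracked number of completions is the minimum of the tracked queue after routing and the physical number of completions, so it is observable. The policy uses only that many of the slot's utility observations, taking the first ones.

Under our policies, $Q$, $d$ and $D$ refer to the tracked system, which can only understate the utility. A nonempty queue loses at least one job per slot, and $B_{t-1}-B_t\le1$. Hence every queue is at most $B_t$ throughout slot $t$. In particular, $Q_m(T)\le C$.

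*Theorem 1:* Suppose Algorithm 1 is given the true ordering.

(a) On every instance, $\bar R_T\le v_1(216M^3C^3\ln T+\Gamma)$.

(b) On every separated instance, $T\nu-U_T=O(1)$, and hence $R_T=O(1)$.

The proof has two steps. We first show that the policy treats each set of top servers correctly outside a set of exceptional slots. We then bound the loss in terms of the number of those slots. Both steps hold for any orderings chosen from past observations.

Fix $k$ and write $G=[k]$. We call a slot

- *misestimated* if $|\hat\lambda-\lambda|\ge1/8$, or if some server saturated in that slot has $|\hat\mu_m-\mu_m|\ge1/(8M)$;
- *misranked* if a busy server outside $G$ precedes some server of $G$;
- *regular* if it is neither misestimated nor misranked;
- *full* if all queues of $G$ equal $B_t$ after routing.

For $Y\in\{K,B\}$, we say that slot $t$ *fills $G$ up to $Y$* if every job that finds some queue of $G$ below $Y_t$ is sent to such a queue.

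*Lemma 2:* The expected number of misestimated slots is at most $129M^3C^2$.

*Proof:* By Hoeffding's inequality, the arrival estimate contributes at most $\sum_{t\ge1}2e^{-t/(32C^2)}\le64C^2$.

Each saturated slot adds a sample to $\hat\mu_m$, so each sample size occurs in at most one such slot. Saturation is determined before $c_m(t)$ is drawn. The Azuma–Hoeffding inequality therefore bounds the contribution of server $m$ by $1+\sum_{n\ge1}2e^{-n/(32M^2C^2)}\le1+64M^2C^2$. □

*Lemma 3:* (a) If $\eta_k\ge-1/4$, every regular slot fills $G$ up to $K$.

(b) Let $\eta_k\le1/4$. In a slot that is not misestimated, a job that finds some queue of $G$ below $B_t$ is neither written off nor sent to a server that comes after all of $G$. In particular, every regular slot fills $G$ up to $B$.

*Proof:* In a slot that is not misestimated, every set $J$ of saturated servers satisfies $|\hat\lambda-\hat\mu_J-\eta_J|<1/4$.

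(a) Suppose a job finds $j\in G$ below $K_t$. Let $i$ be the first server in the ordering that is below $K_t$, and let $J$ be the set of its predecessors. The servers of $J$ are saturated and busy, and they precede $j$. Regularity gives $J\subseteq G\setminus\{j\}$, so $\eta_J\ge\eta_k+\mu_j\ge3/4$. Thus $i$ is in the core and receives the job. It is then busy and equals or precedes $j$, so $i\in G$.

(b) The job is not written off. If it goes to a server after all of $G$, it must do so by rule (a). That server is then in the core, so $\hat\lambda-\hat\mu_G>1/2$, and all queues of $G$ are at least $K_t$. But then all of $G$ is saturated, which gives $\hat\lambda-\hat\mu_G<\eta_k+1/4\le1/2$, a contradiction. In a regular slot, every busy server outside $G$ comes after all of $G$, which proves the last statement. □

Call a set $\mathcal P$ of slots *sparse* if
$$C\,|\mathcal P\cap(s,t]|\le MC+\alpha(t-s)/16\qquad\text{for all }s\le t.$$
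Let $N_k(\mathcal P)$ be the number of slots outside $\mathcal P$ that are not regular. The second step is the following sample-path result, proved in Appendix B.

*Proposition 4:* (a) If $\eta_k\ge\alpha/4$ and $\mathcal P$ is sparse, then $S_G(T)-D_G(T)\le3MCH+CN_k(\mathcal P)$.

(b) If $\eta_k\le-\alpha/4$, at most $3H$ slots are full.

(c) If $|\eta_k|\le1/4$, then $\ell_k\le\beta\phi(T)+3MCH+CN_k(\emptyset)$.

*Proof of Theorem 1:* (a) Take $\alpha=1$. We claim that for every $k$,
$$\ell_k\le\beta\phi(T)+4MCH+CN_k(\emptyset).$$
If $\eta_k\ge1/4$, use $\bar D_k\le S_G(T)$ and Proposition 4(a). If $|\eta_k|\le1/4$, use Proposition 4(c). If $\eta_k\le-1/4$, Lemma 3(b) shows that all jobs go to $G$ in every regular slot that is not full. By Proposition 4(b),
$$\ell_k\le A(T)-D_G(T)\le C(N_k(\emptyset)+3H)+MC,$$
which proves the claim.

Let $V_k$ be the number of misranked slots for $[k]$. Combining the claim with (2), Lemmas 1 and 2, and $\sum_kg_k=v_1$, we obtain for any orderings
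$$\bar R_T\le v_1(216M^3C^3\ln T+\Gamma)+C\sum_kg_k\mathbb EV_k.\tag{8}$$
With the true ordering, $V_k=0$ whenever $g_k>0$.

(b) Take $\alpha=\delta$. Write-offs occur only in slots that are full for $[M]$, and $\eta_M\le-\delta$. Hence, for any orderings,
$$\mathbb E\big[A(T)-D_{[M]}(T)\big]\le3C\,\mathbb EH+MC=O(1).\tag{9}$$
With the true ordering, the first sum in (3) is $O(1)$ by Proposition 4(a) and Lemma 2. By Lemma 3(b), a server $m>L+1$ receives jobs only in slots that are misestimated or full for $[L+1]$. The second sum is therefore $O(1)$ by Lemma 2 and Proposition 4(b). □

### B. The Case of Unknown Utility Ordering

*1) Confidence Bonuses for Rested Servers:* An ordinary upper confidence bound may keep sending jobs to a server while its earlier jobs are still waiting. A burst of such jobs may also exhaust the safety stocks of better servers. We avoid both effects by granting the bonus only to a server that has been inactive for some time.

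Let $\hat v_{m,n}$ be the mean of the first $n$ observations used from server $m$. Whether an observation is used does not depend on its value, so the Chernoff bound gives
$$\mathbb P\big(\hat v_{m,n}\text{ exists and }\pm(\hat v_{m,n}-v_m)\ge\epsilon\big)\le e^{-n\epsilon^2/2}\tag{10}$$
for each choice of sign. Define
$$\rho(n)=\min\{n,\lceil\ln T\rceil\},\qquad f(t)=\ln\big((t+2)\ln^2(t+2)\big),\qquad w(n,t)=\sqrt{\frac{2f(t)+4\ln n}{n}}.$$
Let $n=D_m(t-1)$. Server $m$ is *rested* in slot $t$ if it completed no job in the preceding $\rho(n)$ slots. A rested server starts the slot with an empty queue. The index of server $m$ is $W_m(t)=+\infty$ if $n=0$, and otherwise
$$W_m(t)=\hat v_{m,n}+w(n,t)\,\mathbf 1\{m\text{ is rested}\}.$$

For $\epsilon>0$, we count three kinds of index errors:

- $F_m^-(\epsilon)$ counts the slots with $W_m(t)\le v_m-\epsilon$.
- $F_m^+(\epsilon)$ counts the slots in which $m$ is busy and $W_m(t)\ge v_m+\epsilon$.
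- $F_m^0(\epsilon)$ counts those slots of the second kind in which $m$ is not rested.

*Lemma 4:* With $\Lambda=10\ln(CT)$,
$$\mathbb EF_m^\pm(\epsilon)\le3+\frac{8\Lambda}{\epsilon^2},\qquad \mathbb EF_m^-(\epsilon)\le3+\frac4{\epsilon^4},\qquad \mathbb EF_m^0(\epsilon)\le\frac2{\epsilon^2}.$$

*Proof:* We use $\sum_{n\ge1}e^{-nx}\le1/x$ and $\sum_{n\ge1}ne^{-nx}\le1/x^2$.

By (10), rested slots contribute at most $\sum_{t,n\ge1}e^{-f(t)}n^{-2}<3$ to $\mathbb EF_m^-$. At most $\rho(n)$ non-rested slots have sample size $n$. These contribute at most
$$\sum_{n\ge1}\rho(n)e^{-n\epsilon^2/2}\le\min\{2\lceil\ln T\rceil/\epsilon^2,\;4/\epsilon^4\}.$$

Distinct busy slots have distinct sample sizes. This gives the bound on $F_m^0$. For $1\le n\le CT$ we have $w(n,t)^2\le\Lambda/n$. A slot counted by $F_m^+$ therefore has $n<4\Lambda/\epsilon^2$ or $\hat v_{m,n}\ge v_m+\epsilon/2$. Hence $\mathbb EF_m^+\le1+4\Lambda/\epsilon^2+8/\epsilon^2$. □

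*2) The Upper-Confidence Two-Threshold Policy:* This policy, which we call UCTT, runs Algorithm 1 with the servers ordered by decreasing $W_m(t)$. Ties are broken by any fixed rule.

Let $\Delta_m=\min\{|v_m-v_j|:j\le M,\ v_j\ne v_m\}$, with $\min\emptyset=\infty$. Our main result is the following.

*Theorem 2:* (a) On every instance, UCTT satisfies
$$R_T\le\bar R_T\le v_1\big(216M^3C^3\ln T+\Gamma\big)+\min\Big\{1280\,C\ln(CT)\sum_m\frac1{\Delta_m},\ \ 18\,CM^{3/2}\sqrt{T\ln(CT)}\Big\}.$$

(b) On every separated instance, UCTT satisfies
$$R_T\le\bar R_T\le\sum_{m>L+1}\frac{2\ln T}{v_{L+1}-v_m}+O\big((\ln T)^{4/5}\big).$$
If $L+1=M$, the regret is $O(1)$.

*Proof:* (a) By (8), it suffices to bound the misranked slots. We have $V_M=0$. Let $k<M$ with $g_k>0$, and put $x=(v_k+v_{k+1})/2$. In a misranked slot, either some $j\le k$ has $W_j\le x$, or some busy $m>k$ has $W_m\ge x$. Since $v_j-x\ge(v_j-v_{k+1})/2$ and $x-v_m\ge(v_k-v_m)/2$, Lemma 4 gives
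$$\mathbb EV_k\le3M+32\Lambda\Big[\sum_{j\le k}\frac1{(v_j-v_{k+1})^2}+\sum_{m>k}\frac1{(v_k-v_m)^2}\Big].\tag{11}$$
For fixed $m$,
$$\sum_{k<m:\,g_k>0}\frac{g_k}{(v_k-v_m)^2}\le\frac1{\Delta_m}+\int_{\Delta_m}^\infty\frac{dy}{y^2}=\frac2{\Delta_m}.$$
Here the term with the largest $k$ is at most $1/\Delta_m$, and the integral bounds the others. Symmetrically, $\sum_{j\le k<M:\,g_k>0}g_k(v_j-v_{k+1})^{-2}\le2/\Delta_j$. Therefore
$$\sum_kg_k\mathbb EV_k\le3Mv_1+128\Lambda\sum_m\frac1{\Delta_m}.$$
Alternatively, (11) and $V_k\le T$ give
$$g_k\mathbb EV_k\le3Mg_k+\min\{g_kT,\,32M\Lambda/g_k\}\le3Mg_k+\sqrt{32M\Lambda T}.$$
Substituting each bound into (8) proves (a).

(b) Take $\alpha=\delta$, and assume that $T$ is large enough in terms of the instance. The last term of (3) is $O(1)$ by (9). We bound the two sums in turn.

*The first step: unused service.* Let $n_0=\lceil16MC/\delta\rceil$, and assume $\ln T\ge n_0$. Let $\mathcal P$ be the set of slots in which some server is rested, is busy, and has at least $n_0$ earlier observations. For any one server, such slots are more than $n_0$ apart. Hence $\mathcal P$ is sparse.

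Fix $k\le L$. By the argument preceding (11), a misranked slot outside $\mathcal P$ is counted by some $F_j^-(g_k/2)$ or some $F_m^0(g_k/2)$, or it has a busy server with fewer than $n_0$ earlier observations. There are at most $Mn_0$ slots of the last kind. Lemmas 2 and 4 give $\mathbb EN_k(\mathcal P)=O(1)$. By Proposition 4(a), the first sum in (3) is $O(1)$. This settles the case $L+1=M$.

*The second step: jobs at poor servers.* Fix $m>L+1$. Put $\gamma=v_{L+1}-v_m$ and $\epsilon=(\ln T)^{-1/5}$, and assume $\epsilon\le\gamma/4$.

Call a slot *exceptional* if it is misestimated, is full for $[L+1]$, is counted by $F_j^-(\epsilon)$ for some $j\le L+1$, or is counted by $F_m^0(\epsilon)$. By Lemmas 2 and 4 and Proposition 4(b), the expected number of exceptional slots is $O(\epsilon^{-4})$.

Suppose $m$ receives a job in a slot that is not exceptional. By Lemma 3(b), $m$ precedes some $j\le L+1$. Thus
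$$W_m\ge W_j>v_{L+1}-\epsilon\ge v_m+\epsilon.$$
Since the slot is not counted by $F_m^0(\epsilon)$, server $m$ is rested.

Let $t$ be the last such slot and put $n=D_m(t-1)$, or put $n=0$ if there is none. The queue of $m$ is empty at the start of slot $t$, so exactly $n$ jobs were sent to it earlier. It follows that
$$\mathbb ED_m(T)\le\mathbb En+O(\epsilon^{-4}).$$

If $n\ge1$, then $\hat v_{m,n}\ge v_m+\epsilon$ or $w(n,T)\ge\gamma-2\epsilon$. By (10), the largest sample size with the first property has expectation at most $\sum_iie^{-i\epsilon^2/2}\le4/\epsilon^4$. The second property implies $n\le4\Lambda/\gamma^2$, so $\ln n=O(\ln\ln T)$, and then
$$n\le\frac{2f(T)+4\ln n}{(\gamma-2\epsilon)^2}\le\frac{2\ln T}{\gamma^2}+O(\epsilon\ln T+\ln\ln T).$$
Hence $\mathbb ED_m(T)\le2\gamma^{-2}\ln T+O((\ln T)^{4/5})$. Substitution into (3) completes the proof. □

*Remark:* Part (a) contains no arrival or service rate. It covers critical load, overload, equal utilities, and rates that depend on $T$. For fixed $M$, $C$ and $v_1$, a regret of order $\sqrt T$ can therefore be forced only by small utility gaps, and never by a small $\delta$. The numerical constants in (a) are large and have not been optimized.

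## V. Regret Lower Bound

We now show that the constant in (1) cannot be improved. Fix the arrival and service distributions, and let the noise be standard Gaussian. A policy that is not given the utilities, but may depend on $T$, is *consistent* if $R_T=o(T^b)$ for every $b>0$ and every vector of distinct nonnegative utilities. UCTT is consistent by Theorem 2(a).

*Theorem 3:* On every separated instance with standard Gaussian noise, every consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\sum_{m>L+1}\frac2{v_{L+1}-v_m}.$$
For UCTT, $R_T/\ln T$ converges to this value.

*Proof:* By Theorem 1(b), the best policy earns at least $T\nu-O(1)$. Hence (3) gives
$$R_T\ge\sum_{m>L+1}(v_{L+1}-v_m)\mathbb ED_m(T)-O(1).\tag{12}$$
Fix $m>L+1$ and let $\mathcal E=\{D_m(T)<\delta T/4\}$. Consistency, (12) and Markov's inequality imply $\mathbb P(\mathcal E)\to1$.

Change $v_m$ to $\tilde v_m=v_{L+1}+\epsilon$, where $\epsilon>0$ and $\epsilon<g_L$ if $L\ge1$. Tildes refer to the new instance, which need not be separated. Its best $L+1$ servers are $[L]\cup\{m\}$, and $\tilde g_{L+1}=\epsilon$. By Theorem 1(a), the benchmarks defining $\bar R_T$ and $R_T$ differ by $O(\ln T)$ on this instance. Thus (2) and consistency give $\tilde{\mathbb E}\tilde\ell_{L+1}=o(T^b)$ for every $b>0$.

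Since $D_{[L]}(T)\le S_{[L]}(T)$,
$$D_m(T)+\tilde\ell_{L+1}\ge\min_{0\le s\le T}\big\{X_{[L]}(s)+S_m(s,T]\big\}.$$
Each expression in the minimum has mean $\eta_Ls+\mu_m(T-s)\ge\delta T$. By Hoeffding's inequality and a union bound, the minimum is at least $\delta T/2$ except with probability $e^{-\Omega(T)}$. Therefore
$$\tilde{\mathbb P}(\mathcal E)\le e^{-\Omega(T)}+\frac{4\tilde{\mathbb E}\tilde\ell_{L+1}}{\delta T}\le T^{-1+o(1)}.$$

The two laws of the history differ only in the observations from server $m$. The chain rule and the data-processing inequality for relative entropy give
$$\frac{(\tilde v_m-v_m)^2}2\,\mathbb ED_m(T)=\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\ge\mathbb P(\mathcal E)\ln\frac1{\tilde{\mathbb P}(\mathcal E)}-\ln2\ge(1-o(1))\ln T.$$
Let $T\to\infty$ and then $\epsilon\to0$, and substitute into (12). The statement about UCTT follows from Theorem 2(b). □

## VI. Conclusion

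We determined the optimal leading regret constant for routing to parallel servers with unknown utilities, under the assumptions of [1] with Gaussian noise. The policy that attains it also has logarithmic regret uniformly over all arrival and service rates, against a clairvoyant benchmark. We have not determined the exact constant at critical load. Our analysis uses the standing assumption $c_m(t)\ge1$ of [1], and it does not cover networks with several dispatchers.

## Appendix A: Proof of Proposition 1

Let $a(t)=c_2(t)=2$, let $c_1(t)$ be uniform on $\{1,3\}$, and let $(v_1,v_2)=(2,1)$. Then $g_1=g_2=1$. By Theorem 1(a), every policy satisfies $R_T\ge\bar R_T-O(\ln T)$.

Let $b_T$ be the expected maximum of a $T$-step simple random walk, so that $b_T\sim\sqrt{2T/\pi}$. For horizon $T$ we have $\mathbb E\bar D_1=2T-b_T$. For any policy run with horizon $2T$,
$$D_1(2T)\le\min_{0\le s\le T}\{A(s)+S_1(s,T]\}+Q_1(T)+\min_{T\le s\le2T}\{A(T,s]+S_1(s,2T]\}.$$
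Taking expectations and using (2) gives
$$\bar R_{2T}\ge2b_T-b_{2T}-\mathbb EQ_1(T),\qquad\text{where }2b_T-b_{2T}=\Omega(\sqrt T).$$
Priority-$K$ keeps $Q_1\le K+C$, which proves the first statement. Odd horizons change these bounds by only $O(1)$.

For horizon $T$ we also have $\bar D_2=A(T)$, so $\bar R_T\ge\mathbb E\ell_2\ge\mathbb EQ_1(T)$. If the policy does not depend on the horizon, $\mathbb EQ_1(T)$ is the same in both inequalities. Adding them proves the second statement. □

## Appendix B: Proof of Proposition 4

All arguments in this appendix concern a fixed sample path. If the window is empty, then $T\le3H$ and the proposition is immediate. We assume that it is nonempty.

### A. A Shadow System

Fix a sparse set $\mathcal P$ and a limit $Y\in\{K,B\}$. A *shadow system* consists of the servers of $G$ with their original offered service. It is empty at time $H$ and runs during the window. It receives the original arrivals, except that it receives none in the slots of $\mathcal P$.

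In slot $t$, a queue length $q$ has *tier* 0 if $q<K_t$, tier 1 if $K_t\le q<Y_t$, and tier 2 if $q\ge Y_t$. The shadow sends each job to a queue of smallest tier, and *drops* the job if that tier is 2. Primes denote shadow quantities, and $D'$ is the total number of shadow completions.

*Lemma 5:* Suppose $Y=K$ and $\eta_k\ge-1/4$, or $Y=B$ and $|\eta_k|\le1/4$. Then ties in the shadow can be broken so that
$$D'\le D_G(T)+CN_k(\mathcal P).$$

*Proof:* Let $q_m$ and $q'_m$ be the current queue lengths, and put $\Phi=\sum_{m\in G}(q'_m-q_m)^+$. Initially $\Phi=0$. Routing cannot increase $\Phi$ in a slot of $\mathcal P$, and it increases $\Phi$ by at most $C$ in any slot.

Consider a job in a regular slot outside $\mathcal P$. By Lemma 3, the original system sends it to a queue of smallest tier in $G$, unless that tier is 2. If the shadow drops the job, $\Phi$ does not increase. Otherwise, let $I$ be the set of servers of smallest shadow tier.

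If some $i\in I$ has $q'_i<q_i$, send the shadow job to $i$. Otherwise fix any $i\in I$, so that $q_i\le q'_i$. The original job then goes to some $j\in G$ with $\operatorname{tier}(q_j)\le\operatorname{tier}(q'_i)$. There are two cases.

- If $q_j<q'_j$, the original job lowers $\Phi$ by one. Send the shadow job to $i$.
- If $q'_j\le q_j$, then $j\in I$. Send the shadow job to $j$.

In all cases $\Phi$ does not increase.

Finally, service at server $m$ satisfies
$$d'_m-d_m+\big((q'_m-d'_m)-(q_m-d_m)\big)^+\le(q'_m-q_m)^+.$$
Indeed, both the completions and the remaining queue are nondecreasing in the queue before service. So equality holds if $q'_m\ge q_m$, and the left side is nonpositive otherwise. Summing over servers and slots, and using $\Phi\ge0$, proves the lemma. □

The next lemma holds however ties are broken.

*Lemma 6:* Suppose a shadow server starves in slot $t$.

(a) If $\eta_k\ge1/4$, then $t<2H$.

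(b) If $\eta_k\ge-1/4$, then $Q'_G(t)\le\beta K_t$.

*Proof:* Let $u=8MK_t$. By (4), $(\kappa+1)u\le h_t$, so in particular $u\le t/2$.

Suppose for now that $t-u\ge H$. For $t-u\le r\le t$ we have $K_r=\phi(h_r)$ and $h_r\ge\kappa u$. Thus $\kappa\ln(1+h_r)$ varies by less than one on this interval, and $K_r$ takes at most two consecutive values. Since $K_r$ is unimodal there, it increases at most once.

*Claim.* Let $t-u\ge H$, and let $J\in\mathcal J$ satisfy $J\subseteq G$ and $\eta_J\ge1/4$. Suppose every server of $G\setminus J$ starts each slot $r\in(t-u,t]$ with a shadow queue of at least $K_r$. Then no server of $J$ starves in slot $t$.

To prove the claim, consider the deficit $Z(r)=\sum_{m\in J}(K_r-Q'_m(r))^+$. During $(t-u,t]$, each shadow arrival lowers the deficit by one as long as it is positive. Service in slot $r$ raises it by at most $c_J(r)$. Changes of $K_r$ raise it by at most $M$ in total.

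Let $s$ be the last slot in $(t-u,t]$ in which the deficit is zero after routing. Then $Z(s)\le MC$. If there is no such slot, put $s=t-u$, so that $Z(s)\le M(K_t+1)=u/8+M$. In both cases $Z(s)\le MC+(t-s)/8$. Sparsity and (5), with $n=h_t$, give
$$A'(s,t]-S_J(s,t]\ge\frac{t-s}8-MC-\frac\kappa2\ln(1+h_t).$$
Consequently,
$$Z(t)\le Z(s)+M-A'(s,t]+S_J(s,t]\le3MC+\frac\kappa2\ln(1+h_t)<K_t.$$
A starving server in $J$ would give $Z(t)\ge K_t$. This proves the claim.

(a) Apply the claim with $J=G$. Starvation forces $t-u<H$, and hence $t<2H$.

(b) Suppose $Q'_i(t)>K_t+Cu$ for some $i\in G$. A queue grows by at most $C$ per slot and is empty at time $H$. Hence $t-u\ge H$, and $Q'_i(r)\ge K_t+1$ for $t-u\le r\le t$. The claim applies to $J=G\setminus\{i\}$, because $\eta_J\ge3/4$. So no server of $J$ starves in slot $t$, and neither does $i$, a contradiction. Therefore $Q'_G(t)\le M(K_t+Cu)\le\beta K_t$. □

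We also use the following fact. If $Y=B$ and a job is dropped in slot $s$, then all shadow queues are at least $B_s$ after routing. No shadow server starves in that slot, and
$$Q'_G(s)\ge B_s-C\ge(T-s)^{2/3}.\tag{13}$$

### B. Proof of Part (a)

It suffices to show that the shadow does not starve in any window slot $t\ge2H$. At most $3H$ slots remain, so this gives $D'\ge S_G(T)-3MCH$, and Lemma 5 finishes the proof.

If $\eta_k\ge1/4$, take $Y=K$ and apply Lemma 6(a).

If $\alpha/4\le\eta_k<1/4$, take $Y=B$. Suppose a server starves in slot $t\ge2H$, and put $n=h_t$. Lemma 6(b) and (4) give $Q'_G(t)\le n^{2/3}/4$.

Let $s$ be the last slot before $t$ with a drop, or $s=H$ if there is none. No job is dropped in $(s,t]$. Sparsity, (6) and (4) therefore give
$$Q'_G(t)\ge Q'_G(s)+\frac\alpha8(t-s)-MC-\frac{n^{2/3}}8.$$
If $s>H$, then $Q'_G(s)\ge n^{2/3}$ by (13). If $s=H$, then $t-s\ge n/2$, so $\alpha(t-s)/8\ge n^{2/3}$ by (4). In both cases $Q'_G(t)\ge\frac78n^{2/3}-MC>n^{2/3}/4$, a contradiction. □

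### C. Proof of Part (b)

We work in the original system and show that no window slot is full. Suppose slot $t$ is, and put $n=T-t$. No server of $G$ starves in slot $t$, and $Q_G(t)\ge k(B_t-C)$.

Let $s<t$ be the last slot in which a server of $G$ starves, or $s=0$ if there is none. Then $Q_G(s)\le(k-1)B_s$. Concavity gives $B_s-B_t\le1+(t-s)n^{-1/3}$. All service offered to $G$ in $(s,t]$ is used, so
$$X_G(s,t]\ge Q_G(t)-Q_G(s)\ge n^{2/3}-2MC-(M-1)(t-s)n^{-1/3}.$$
Combining this with (6) yields
$$\tfrac78n^{2/3}-2MC\le\big(\eta_k+Mn^{-1/3}\big)(t-s).$$
By (4) and $\eta_k\le-\alpha/4$, the left side is positive and the right side is negative, a contradiction. □

### D. Proof of Part (c)

Take $Y=B$ and $\mathcal P=\emptyset$. We first show that the shadow never starves after a drop. The idea is that starving after a drop requires a negative drift, under which the buffers could not have filled.

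Suppose a server starves in slot $t$, and let $s<t$ be the last earlier slot with a drop. Put $n=T-s$. No job is dropped in $(s,t]$, so Lemma 6(b), (13) and (4) give
$$X_G(s,t]\le Q'_G(t)-Q'_G(s)\le\beta\phi(n)-n^{2/3}\le-\tfrac34n^{2/3}.$$
Since $t-s\le n$, inequality (6) at time $s$ gives $\eta_k(t-s)\le-\frac12n^{2/3}$. Hence
$$\eta_k\le-\tfrac12n^{-1/3}.\tag{14}$$

Now let $r<s$ be the last earlier slot in which a shadow server starves, or $r=H$ if there is none. By Lemma 6(b), concavity of the logarithm and (4),
$$Q'_G(r)\le\beta\phi(n+s-r)\le\beta(\phi(n)+1)+\frac{\beta\kappa(s-r)}n\le\tfrac14n^{2/3}+\tfrac14(s-r)n^{-1/3}.$$
No server starves in $(r,s]$, so
$$X_G(r,s]\ge Q'_G(s)-Q'_G(r)\ge\tfrac34n^{2/3}-\tfrac14(s-r)n^{-1/3}.$$
On the other hand, (14) and (6) at time $s$ give
$$X_G(r,s]\le\tfrac18n^{2/3}-\tfrac38(s-r)n^{-1/3}.$$
These two inequalities are incompatible, so the shadow never starves after a drop.

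Finally, let $\tau$ be the last slot in which a shadow server starves, or $\tau=H$ if there is none. No job is dropped up to time $\tau$, and no service is unused afterwards in the window. Thus
$$D'=A(H,\tau]-Q'_G(\tau)+S_G(\tau,T-H-1].$$
Using $\bar D_k\le A(\tau)+S_G(\tau,T]$ and Lemma 6(b), we get
$$\bar D_k-D'\le CH+\beta\phi(T)+MC(H+1)\le\beta\phi(T)+3MCH.$$
Lemma 5 now gives the bound on $\ell_k$. □
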